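# Toward Minimal-dimensional Convex Losses for Prediction Balls: A Sharp Threshold at Ratio Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-dimensional loss of Cao, Bao and An [2026] for classification with rejection estimates a center and a quantile of the distance to that center. Its report is therefore a ball containing the label with probability at least $1-c$. For labels in $\mathbb R^n$, we ask how many outputs a convex calibrated loss needs if this ball must have radius within a factor $\kappa$ of the smallest possible, for every distribution. The answer changes abruptly at $\kappa=2$. For every $c\in(0,1)$, ratio $2$ is attained with polynomially many outputs, whereas any ratio $\kappa<2$ requires at least $(2/\kappa)^n-1$. For $c<1/2$ and $\kappa>2$, the minimal dimension is $\Theta(n)$. The barrier comes from matching the coverage level exactly: against balls of slightly higher coverage, $O(n)$ outputs achieve every ratio above $1$.

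## 1 Introduction

Classification with rejection (CwR) asks for a label when that label has probability above $1-c$. Cao et al. [2026] place the labels on the real line and prove that, for $c<1/2$ and large $\lambda$, the loss

$$r+\tfrac1c\,(|y-\theta|-r)_+ +\lambda|y-\theta| \tag{1}$$

is calibrated for CwR. Their link only tests whether $r$ is close to zero. The report carries more information, since $[\theta-r,\theta+r]$ has probability at least $1-c$.

Formula (1) also makes sense for $y\in\mathbb R^n$, where it reports a ball. For $c<1/2$, a standard property of the geometric median (Lemma 12) bounds its radius by a $c$-dependent multiple of the optimum. We ask how small this multiple can be for *any* convex loss of moderate dimension.

Let $D_n(c,\kappa)$ be the least dimension achieving ratio $\kappa$. We prove that **$D_n(c,\kappa)$ is polynomial in $n$ if and only if $\kappa\ge2$**. Table 1 gives the bounds.

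| | $1<\kappa<2$ | $\kappa=2$ | $\kappa>2$ |
|---|---|---|---|
| Lower bound, every $c$ | $(2/\kappa)^n-1$ | $n$ | $n$ |
| Upper bound, $c<1/2$ | $2^{O(n)}$ | $O(n^2)$ | $O(n)$ |
| Upper bound, $c\ge1/2$ | $2^{O(n)}$ | $O(n^3)$ | $O(n^2)$ |

*Table 1: Bounds on $D_n(c,\kappa)$. Implicit constants depend only on $c$ and $\kappa$.*

Section 3 shows that normalized second moments determine a short list of centers, one of which lies in or near any given ball of high probability. Section 4 estimates these moments, together with an exact quantile radius for each center, by a single jointly convex loss. Section 5 proves the lower bounds, and Section 6 treats slack in the coverage.

**Related work.** The shortest prediction interval is not directly elicitable [Brehmer and Gneiting, 2021; Fissler et al., 2021]. These results do not address approximation with auxiliary outputs. Bach [2025] gives a convex loss for small prediction sets whose report is a function on the whole label space. Braun et al. [2025] learn small norm balls under marginal coverage.

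For an explicit finite point set, trying each point as a center gives ratio $2$, and the Euclidean problem has a polynomial-time approximation scheme [Shenmaier, 2015]. Our barrier is therefore not a computational one. Gao et al. [2025] learn balls and ellipsoids from samples with slack in the coverage. As in their work and in list-decodable mean estimation [Charikar et al., 2017], we use second moments to locate the mean of the points inside an unknown ball.

Our ordering of losses by weight extends the conic combination in (1). Our exponential bound uses the subgradient subspaces of Ramaswamy and Agarwal [2016] and Finocchiaro et al. [2021]. Other borrowed tools are credited where they appear.

## 2 Preliminaries

Write $p=1-c$. Let $|\cdot|$ be the Euclidean norm and $B(z,r)$ the closed ball. Throughout, $Y\sim\eta$ for a Borel probability measure $\eta$ on $\mathbb R^n$. Let $\mathcal S$ be the set of positive semidefinite $n\times n$ matrices of trace at most $1$. The standard results we use are stated in Appendix A.

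### 2.1 Prediction Balls and Calibrated Losses

**Definition 1 (Small Prediction Balls).** Let $r^*(\eta)=\inf\{r:\eta(B(z,r))>p\text{ for some }z\}$. For $\kappa>1$, set

$$\Gamma_\kappa(\eta)=\{(z,r):\ \eta(B(z,r))\ge p,\ \ r\le\kappa\,r^*(\eta)\}.$$

This set is nonempty and compact, by tightness and upper semicontinuity of the mass of a closed ball. The strict inequality in $r^*$ allows either answer at a tie, as Chow's rule does.

A *convex loss of dimension $d$* is a function $L:\mathcal C\times\mathbb R^n\to\mathbb R$, with $\mathcal C\subseteq\mathbb R^d$ convex, such that each $L(\cdot,y)$ is convex and bounded below. Its risk $R_L(u,\eta)=\mathbb E[L(u,Y)-L(u_0,Y)]$, for a fixed $u_0$, is assumed finite. For our Lipschitz losses this requires no moment assumption.

**Definition 2 (Calibration and Dimension).** A loss $L$ with a link $\varphi:\mathcal C\to\mathbb R^n\times[0,\infty)$ is *$\kappa$-calibrated* if, for every $\eta$,

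$$R_L(u_k,\eta)\to\inf_uR_L(u,\eta)\quad\Longrightarrow\quad\operatorname{dist}(\varphi(u_k),\Gamma_\kappa(\eta))\to0 .$$

The least dimension of a convex loss admitting such a link is $D_n(c,\kappa)$.

In particular, every risk minimizer is linked into $\Gamma_\kappa(\eta)$. For integer labels on the line and $c<1/2$, rejecting unless the radius is zero recovers Chow's rule. Definition 2 thus extends the task solved by (1).

### 2.2 Stationarity

A point $u$ is *$\gamma$-stationary* for a convex function $f$ if $f(u')\ge f(u)-\gamma|u'-u|$ for all $u'$. Equivalently, $f$ has a subgradient of norm at most $\gamma$ at $u$. Any minimizer of $f$ plus a $\gamma$-Lipschitz function is $\gamma$-stationary for $f$. *Homogeneous* means positively homogeneous of degree one.

## 3 Low-dimensional Structure of Prediction Balls through Second Moments

This section identifies the statistics that our loss will estimate. Its proofs are in Appendix B.

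### 3.1 A Center and a Scale for Every Ball

Fix $0<q<p$. A finite set $\Theta\subset\mathbb R^n$ is a *$(q,\Lambda)$-cover* for $\eta$ if, whenever $\eta(B(z,\rho))\ge q$, some $\theta\in\Theta$ satisfies $|\theta-z|\le\Lambda\rho$. For $s>0$, define

$$G_\theta(s)=\mathbb E\frac{s}{\sqrt{|Y-\theta|^2+s^2}},\qquad \Sigma_{\theta,s}=\mathbb E\frac{(Y-\theta)(Y-\theta)^\top}{|Y-\theta|^2+s^2}\in\mathcal S,$$

and put $G_\theta(0)=\eta(\{\theta\})$. Let $\beta=q/4$, and let $\mathcal A$ be the set of multiples of $q/16$ in $(0,1)$.

**Lemma 3 (An Interior Point Controlled by Second Moments).** *There is $\sigma>0$, depending only on $p,q,\Lambda$, with the following property. Let $\Theta$ be a $(q,\Lambda)$-cover, and let $B(z,r)$ have mass greater than $p$ and contain no point of $\Theta$. Then there are $\theta\in\Theta$ and $a\in\mathcal A$ such that $G_\theta(0)<a-q/16$ and, for every $s>0$ with $|G_\theta(s)-a|\le q/16$, some $\mu\in\mathbb R^n$ satisfies*

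$$\mu\mu^\top\preceq\beta^{-2}\Sigma_{\theta,s},\qquad |\theta+s\mu-z|^2+\sigma^2s^2\le r^2. \tag{2}$$

### 3.2 Decoding a List of Centers

The vector $\mu$ depends on the unknown ball. The next lemma replaces it by a short list that depends smoothly on linear measurements of the second moments.

**Lemma 4 (Smooth Decoders).** *Let $\beta,\delta>0$. For each of (i) and (ii), there are a linear map $P$ from symmetric matrices to $\mathbb R^k$, a tolerance $\tau>0$, and smooth compactly supported maps $T_1,\dots,T_m:\mathbb R^k\to\mathbb R^n$ for which the stated conclusion holds whenever*

$$\Sigma\in\mathcal S,\qquad \mu\mu^\top\preceq\beta^{-2}\Sigma,\qquad |v-P\Sigma|\le\tau .$$

*(i) With $k,m=O(n)$: some $j$ satisfies $|T_j(v)-\mu|\le\delta$.*

*(ii) With $k,m=O(n^2)$: for every $\zeta\in\mathbb R^n$, some $j$ satisfies $|T_j(v)-\zeta|^2\le|\mu-\zeta|^2+\delta^2$.*

*The implicit constants depend only on $\beta$ and $\delta$.*

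Combined with (2), part (i) gives a center close to the ball, and part (ii) gives a center inside it.

## 4 Polynomial-dimensional Convex Calibrated Losses when $\kappa\ge2$

Section 3 suggests a sequential procedure: find a cover, estimate scales and moments, decode centers, and estimate a radius for each center. We now carry out all these steps in one convex minimization. The lemmas are proved in Appendix C.

### 4.1 Loss Construction

**Coarse centers.** For $q>1/2$, the last term of (1) already yields a cover. For smaller $q$, we use a convex loss that cuts the distribution into approximate slabs and estimates a geometric median in each.

**Lemma 5.** *For $q\in(0,1)$, there are $\Lambda=\Lambda(q)$, $\gamma_1>0$, and a loss $A(\xi,y)$ whose variable $\xi$ lists a set $\Theta$ of points in $\mathbb R^n$ and auxiliary scalars, such that:*

- *$A$ is nonnegative, convex in $\xi$, and Lipschitz and homogeneous in $(\xi,y)$. Moreover, $A(\xi,0)>0$ for $\xi\ne0$.*
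- *If $\xi$ is $\gamma_1$-stationary for $R_A(\cdot,\eta)$, then $\Theta$ is a $(q,\Lambda)$-cover for $\eta$.*
- *$|\Theta|=O(n)$ and $\dim\xi=O(n^2)$. If $q>1/2$, then $|\Theta|=1$ and $\dim\xi=n$.*

**Scales and moments.** For $w=(s,M)\in\mathbb R\times\mathbb R^k$ and $N=\sqrt{|x|^2+s^2+|M|^2}$, let

$$S_a(x,w)=N-as-\varepsilon\,\frac{\langle M,P(xx^\top)\rangle}{N^2},\qquad S_a(0,0)=0. \tag{3}$$

The first two terms estimate a scale, in the manner of concomitant scale estimation [Huber, 1981]. The last term makes $M$ record the moments.

**Lemma 6.** *Fix $P$, $a\in(0,1)$ and $\tau>0$. For all sufficiently small $\varepsilon>0$, the function $S_a$ is convex, Lipschitz, homogeneous, and positive away from the origin. For all $\eta$ and $\theta$, every $\varepsilon^2$-stationary point $w$ of the risk of $S_a(y-\theta,\cdot)$ satisfies one of the following:*

- *$w=0$ and $G_\theta(0)\ge a-\tau$;*
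- *$s>0$, $\ |G_\theta(s)-a|\le\tau$, and $\ |aM/(\varepsilon s)-P\Sigma_{\theta,s}|\le\tau$.*

**Exact radii.** For a smooth compactly supported $T:\mathbb R^k\to\mathbb R^n$, put

$$\widetilde T_a(w)=s\,T\!\left(\frac{aM}{\varepsilon s}\right)\ \text{ if }s>0,\qquad \widetilde T_a(w)=0\ \text{ otherwise}.$$

For $|e|<1$, let $g_e$ be the gauge of $B(e,1)$. Thus, for $r\ge0$, the inequality $g_e(x)\le r$ means $x\in B(re,r)$. Define

$$H_{a,T,e}(\theta,w,r;y)=r+\tfrac1c\Big(g_e\big(y-\theta-\widetilde T_a(w)\big)-r\Big)_++K|w|. \tag{4}$$

Only $g_0=|\cdot|$ is needed when $\kappa\ge2$. Unlike in (1), the center in (4) is a nonlinear function of the outputs. The last term restores convexity. It does not involve $r$, so the optimal radius remains an exact quantile.

**Lemma 7.** *For sufficiently large $K$, the function (4) is nonnegative, convex, Lipschitz and homogeneous in all its arguments.*

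### 4.2 Calibration Analysis

**Theorem 8.** *Let $J=1$ if $c<1/2$, and $J=n$ otherwise. Then*

$$D_n(c,\kappa)=\begin{cases}O(Jn),&\kappa>2,\\ O(Jn^2),&\kappa=2,\\ O\!\left(Jn^2\left(\frac{\kappa+1}{\kappa-1}\right)^n\right),&1<\kappa<2.\end{cases}$$

*These bounds are attained by nonnegative Lipschitz losses on unconstrained domains, whose risks always have minimizers.*

*Proof.* **Parameters.** Take $q=(p+1/2)/2$ if $c<1/2$, and $q=p/2$ otherwise. Lemma 5 gives $A$ and $\Lambda$, and Lemma 3 gives $\sigma$. Neither $\Lambda$ nor $\sigma$ depends on $n$.

If $\kappa>2$, apply Lemma 4(i) with $\delta=(\kappa-2)\sigma$. Otherwise apply Lemma 4(ii) with $\delta=\sigma$. Decrease $\tau$ so that $\tau\le q/16$, and add the decoder $T_0=0$.

If $\kappa\ge2$, let $\mathcal E=\{0\}$. If $\kappa<2$, choose $\mathcal E$ so that $\kappa\mathcal E$ is a $(\kappa-1)$-net of the unit ball, contained in that ball, with at most $(\frac{\kappa+1}{\kappa-1})^n$ points.

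Choose $\varepsilon$ by Lemma 6, and then $K$ by Lemma 7. Writing $\Theta=\{\theta_i\}$, set

$$L=A(\xi,y)+\gamma\sum_{i,a}S_a(y-\theta_i,w_{ia})+\gamma^2\sum_{i,a,j,e}H_{a,T_j,e}(\theta_i,w_{ia},r_{iaje};y), \tag{5}$$

where $a\in\mathcal A$, $0\le j\le m$, $e\in\mathcal E$, and $\gamma>0$ is fixed below. This loss is convex and has the claimed dimension.

Put $x_{iaj}=\theta_i+\widetilde{(T_j)}_a(w_{ia})$. The link selects an index with the smallest $r_{iaje}$ and returns the ball with center $x_{iaj}+r_{iaje}\,e$ and radius $(r_{iaje})_+$.

**Existence of minimizers.** All terms in (5) are nonnegative. Considering $\xi$, then the $w$'s, then the $r$'s shows that $L(u,0)>0$ for $u\ne0$. Homogeneity and dominated convergence give $R_L(tu,\eta)/t\to L(u,0)$ as $t\to\infty$. The convex risk is therefore coercive.

**Coverage.** Fix a minimizer. Each $r_{iaje}$ is a $p$-quantile of $g_e(Y-x_{iaj})$, by (A4). Hence it is nonnegative, and its ball has mass at least $p$.

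**Radius.** Minimize (5) one block of variables at a time. The block $\xi$ is $O(\gamma)$-stationary for the risk of $A$, and each $w_{ia}$ is $O(\gamma)$-stationary for the risk of $S_a(y-\theta_i,\cdot)$. The implicit constants here come from Lipschitz constants and do not depend on $\eta$. We can therefore fix $\gamma$ so that Lemmas 5 and 6 apply for every $\eta$.

Let $\eta(B(z,r))>p$. We claim that some $x=x_{iaj}$ satisfies

$$|x-z|\le\max(1,\kappa-1)\,r. \tag{6}$$

If $\Theta$ meets $B(z,r)$, use $j=0$. Otherwise take $\theta_i$ and $a$ from Lemma 3. The first alternative in Lemma 6 is then impossible. So (2) holds for the scale $s$ of $w_{ia}$, and Lemma 4 applies with $v=aM/(\varepsilon s)$.

- If $\kappa>2$, part (i) gives $|x-z|\le r+(\kappa-2)\sigma s\le(\kappa-1)r$.
- If $\kappa\le2$, part (ii) with $\zeta=(z-\theta_i)/s$ gives $|x-z|^2\le|\theta_i+s\mu-z|^2+\sigma^2s^2\le r^2$.

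This proves (6). By the choice of $\mathcal E$, some $e$ satisfies $|x+\kappa re-z|\le(\kappa-1)r$, and hence $B(z,r)\subseteq B(x+\kappa re,\kappa r)$. Thus $\Pr(g_e(Y-x)\le\kappa r)>p$, which forces $r_{iaje}\le\kappa r$. Taking the infimum over $B(z,r)$ shows that every index of smallest radius gives an element of $\Gamma_\kappa(\eta)$.

**Calibration.** Every subsequence of a minimizing sequence has a further subsequence that converges to a minimizer and on which the link selects a fixed index. This index has the smallest radius at the limit, and its ball depends continuously on $u$. Definition 2 follows. ∎

## 5 Failure of the Low-dimensional Structure when $\kappa<2$

The next bounds hold for every convex calibrated loss, including losses with constrained domains or without risk minimizers.

**Theorem 9.** *For every $c\in(0,1)$ and $\kappa>1$,*

$$D_n(c,\kappa)\ge\max\{\,n,\ (2/\kappa)^n-1\,\}.$$

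*Proof sketch.* Put slightly less than mass $p$ at the origin, and spread further mass evenly over $B(0,2)$. A ball of radius $\kappa$ captures at most a $(\kappa/2)^n$ fraction of the spread mass, which we arrange to be insufficient. For a $d$-dimensional convex loss, the spread mass can be moved onto $d+1$ points while preserving an optimal report. One of these points receives a fraction at least $1/(d+1)$, and a unit ball contains both it and the origin. The same report cannot be correct for both distributions. The bound $n$ follows from the Borsuk–Ulam theorem. Appendix D gives the full proof. ∎

**Corollary 10.** *For every $c\in(0,1)$, the dimension $D_n(c,\kappa)$ is polynomial in $n$ when $\kappa\ge2$, and is $2^{\Theta(n)}$ when $1<\kappa<2$. If $c<1/2$ and $\kappa>2$, it is $\Theta(n)$.*

## 6 Slack in the Coverage Removes the Barrier

The hard distributions in Theorem 9 miss the required coverage by an exponentially small amount. If the competing ball must have higher coverage by a fixed margin, ratio $2$ is no longer special.

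**Theorem 11.** *For $0<\delta<c<1$, there are a sum of $O_\delta(n)$ pinball losses and a link with the following property. For every $\eta$, each risk minimizer is linked to a ball of mass at least $p$. Its radius is at most $(1+\delta)^2$ times that of any ball of mass at least $p+\delta$.*

The loss estimates quantiles of $O(n)$ fixed projections. Agarwal and Agarwal [2015] earlier used quantile vectors as coarse summaries of a label distribution. The proof is in Appendix E.

## 7 Conclusions

The loss of Cao et al. [2026] can be read as a loss for prediction balls. Under this reading, the best radius ratio achievable by convex losses of polynomial dimension is exactly $2$, at every coverage level. Subexponential dimension does not improve it.

Our results concern dimension. The constants in Theorem 8 are large and the weights in (5) depend on $n$, so we make no claim about statistical or numerical efficiency. We have not determined the exact polynomial order at $\kappa=2$ or for $c\ge1/2$, nor the base of the exponential for $\kappa<2$.

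## A Standard Results

**(A1)** For a probability measure and a suitably measurable class of VC dimension $V$, there is a list of $O(V/\epsilon^2)$ points whose empirical measure is within $\epsilon$ of that measure on every set of the class [Talagrand, 1994]. We use this for halfspaces and slabs in $\mathbb R^n$, where $V=O(n)$, and for sublevel sets of quadratic polynomials, where $V=O(n^2)$.

**(A2)** For $\ell\ge2$ unit vectors, some linear map to $\mathbb R^k$, with $k=O(\epsilon^{-2}\log\ell)$, preserves all their inner products and squared norms to within $\epsilon$ [Johnson and Lindenstrauss, 1984].

**(A3)** If $F(u,y)$ is Borel in $y$, and convex and uniformly Lipschitz in $u\in\mathbb R^d$, then each subgradient of its risk is the expectation of a measurable selection from $\partial_uF(u,Y)$ [Bertsekas, 1973].

**(A4)** The risk minimizers of $r+\frac1c(Z-r)_+$ are exactly the $p$-quantiles of $Z$, namely the $r$ with $\Pr(Z<r)\le p\le\Pr(Z\le r)$ [Rockafellar and Uryasev, 2002].

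**(A5)** A continuous map $S^{n-1}\to\mathbb R^d$ with $d<n$ takes equal values at some antipodal pair (Borsuk–Ulam).

## B Proofs for Section 3

### B.1 Proof of Lemma 3

Write $B^*=B(z,r)$. Let $\rho$ be the least radius of a ball $B$ with $\eta(B\cap B^*)\ge q$. The minimum is attained, by tightness and upper semicontinuity. The cover provides $\theta\in\Theta$ such that mass at least $q$ of $B^*$ lies within $s_1=(\Lambda+1)\rho$ of $\theta$. Since $\theta\notin B^*$, we have $\rho>0$.

**The level.** Let

$$I(s)=\mathbb E\frac{s\,\mathbf 1_{B^*}(Y)}{\sqrt{|Y-\theta|^2+s^2}} .$$

Both $I$ and $G_\theta-I$ are continuous and nondecreasing. Moreover, $I(0+)=0$ and $I(s_1)\ge q/\sqrt2$. Choose $s_0\in(0,s_1)$ with $I(s_0)=q/4$. Then $G_\theta(s_1)-G_\theta(s_0)\ge q/4$, so some $a\in\mathcal A$ satisfies

$$G_\theta(s_0)+q/16<a<G_\theta(s_1)-q/16 .$$

In particular, $G_\theta(0)<a-q/16$. Every $s$ with $|G_\theta(s)-a|\le q/16$ lies in $(s_0,s_1)$, and thus has $\beta\le I(s)\le1$.

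**The point.** Put $X=(Y-\theta)/s$ and $U=X/\sqrt{1+|X|^2}$. Let $\mathbb E'$ denote expectation under the probability measure with density

$$\frac{\mathbf 1_{B^*}(Y)}{I(s)\sqrt{1+|X|^2}}$$

relative to $\eta$. Set $\mu=\mathbb E'X=\mathbb E[\mathbf 1_{B^*}U]/I(s)$. Cauchy–Schwarz gives $\langle e,\mu\rangle^2\le\beta^{-2}\mathbb E\langle e,U\rangle^2$ for all $e$. This is the first inequality of (2). Also $|\mu|\le1/\beta$.

**The margin.** Let $t=1/(2\Lambda+2)$. Since $st<\rho$, the ball $B(\theta+s\mu,st)$ contains less than $q$ of the mass in $B^*$. Hence mass at least $p-q$ of $B^*$ has $|X-\mu|>t$. Using $\sqrt{1+|X|^2}\le1+1/\beta+|X-\mu|$, we obtain

$$\mathbb E'|X-\mu|^2\ge\frac{(p-q)t^2}{1+1/\beta+t}=:\sigma^2 .$$

Finally,

$$r^2\ge\mathbb E'|Y-z|^2=|\theta+s\mu-z|^2+s^2\,\mathbb E'|X-\mu|^2,$$

which gives the second inequality of (2). ∎

### B.2 Proof of Lemma 4(i)

Assume $\beta,\delta\le1$ without loss of generality, and set $\lambda=\beta^2\delta^2/8$.

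**Measurements.** We use a net argument familiar from matrix sensing [Candès and Plan, 2011]. Take a $1/8$-net of $S^{n-1}$ with at most $17^n$ points. Apply (A2), with error $\lambda/8$, to all matrices $uu'^\top$ formed from this net. This gives $P$ with $k=O(n/\lambda^2)$. Consider the four-linear form

$$\langle P(u_1u_2^\top),P(u_3u_4^\top)\rangle-\langle u_1,u_3\rangle\langle u_2,u_4\rangle .$$

Its largest absolute value $F$ on unit vectors satisfies $F\le\lambda/8+4F/8$, so $F\le\lambda/4$.

For symmetric $Z$ and unit $e$, the spectral decomposition of $Z$ now gives

$$|\langle PZ,P(ee^\top)\rangle-e^\top Ze|\le\tfrac\lambda4\|Z\|_1,$$

where $\|\cdot\|_1$ is the trace norm. Since $|P(ee^\top)|\le2$, it follows for $\Sigma,\Sigma'\in\mathcal S$ that

$$|P\Sigma-P\Sigma'|\le\lambda/4\quad\Longrightarrow\quad\|\Sigma-\Sigma'\|_{\rm op}\le\lambda. \tag{7}$$

**Local lists.** Set $\tau=\lambda/12$. Let $Q\subset\mathbb R^k$ be a closed cube of diameter at most $\tau$, at distance at most $\tau$ from $P\Sigma_Q$ for some $\Sigma_Q\in\mathcal S$. Let $V_Q$ be spanned by the eigenvectors of $\Sigma_Q$ with eigenvalue above $\lambda$. Then $\dim V_Q\le1/\lambda$.

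Suppose that $\Sigma,\mu,v$ satisfy the hypotheses and $v\in Q$. Then $|P\Sigma-P\Sigma_Q|\le3\tau$. By (7), every unit $e\perp V_Q$ satisfies

$$\langle e,\mu\rangle^2\le2\lambda/\beta^2=\delta^2/4 .$$

As $|\mu|\le1/\beta$, any $\delta/2$-net of $V_Q\cap B(0,1/\beta)$ has a point within $\delta$ of $\mu$. Choose such a net with $m_0$ entries, allowing repetitions, where $m_0$ depends only on $\beta$ and $\delta$.

**Gluing.** We use the classical cover by shifted cubes. For $l=0,\dots,k$, consider the points of $\mathbb R^k$ whose coordinates are all at distance at least $\frac{h}{2(k+1)}$ from $h(\mathbb Z+\frac l{k+1})$. These points form a family of disjoint closed cubes. Each coordinate of a point excludes at most one $l$, so the $k+1$ families cover $\mathbb R^k$.

Take $h=\tau/\sqrt k$ and keep the finitely many cubes within $\tau$ of $P\mathcal S$. For each $l$ and $j\le m_0$, choose a smooth compactly supported map that equals the $j$th net point of $Q$ on each retained cube $Q$ of family $l$. These $(k+1)m_0=O(n)$ maps have the required property. ∎

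### B.3 Proof of Lemma 4(ii)

Let $P$ be the identity on symmetric matrices with the Frobenius norm, and let $\tau=1/(4n)$. For $|v-\Sigma|\le\tau$, put $W=(v+2\tau I)^{1/2}$. Then $W^2\succeq\Sigma+\tau I$ and $\operatorname{tr}W^2\le2$. Hence $\mu=Wb$ with $|b|\le1/\beta$. Set $t=\delta/2$ and

$$\Omega=\{g\in\mathbb R^n:\ |tWg-\zeta|^2\le|\mu-\zeta|^2+\delta^2\}.$$

Write $g=b/t+g'$. Then $g\in\Omega$ whenever $|Wg'|^2\le4$ and $\langle\mu-\zeta,Wg'\rangle\le0$. For standard Gaussian $g'$, Markov's inequality and symmetry show that this event has probability at least $1/4$.

The density of $\mathcal N(b/t,I)$ relative to $\mathcal N(0,I)$ has second moment $e^{|b|^2/t^2}$. Cauchy–Schwarz therefore gives

$$\mathcal N(0,I)(\Omega)\ge\tfrac1{16}\,e^{-1/(\beta t)^2}.$$

This bound does not depend on $n$, and $\Omega$ is a sublevel set of a quadratic polynomial. By (A1), there are fixed points $g_1,\dots,g_m$, with $m=O(n^2)$, such that every possible $\Omega$ contains one of them.

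Define $T_j(v)=t(v+2\tau I)^{1/2}g_j$ on the compact $\tau$-neighborhood of $\mathcal S$. The formula is smooth on the open set $\{v+2\tau I\succ0\}$, so a smooth cutoff extends it as required. ∎

## C Proofs for Section 4

### C.1 Helper Lemmas

The first lemma is a version of the standard robustness of the geometric median; compare Minsker [2015].

**Lemma 12.** *Let $\pi$ be a measure of total mass $m_\pi>0$ with $\pi(B(z,\rho))\ge q'm_\pi$, where $q'>1/2$. If $\theta$ is $(q'-\frac12)m_\pi$-stationary for $\theta\mapsto\int(|y-\theta|-|y|)\,d\pi$, then $|\theta-z|\le4\rho/(2q'-1)$.*

*Proof.* Let $D=|\theta-z|$. The difference $|y-\theta|-|y-z|$ is at least $D-2\rho$ on the ball and at least $-D$ elsewhere. Stationarity gives $(2q'-1)D-2\rho\le(q'-\frac12)D$. ∎

**Lemma 13.** *Let $f$ be homogeneous on $\mathbb R^\ell$, $\ell\ge2$, and smooth away from the origin. Then $f$ is Lipschitz, and $K|\cdot|\pm f$ are convex for large $K$.*

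*Proof.* The gradient of $f$ is invariant under positive scaling, so it is bounded and $\nabla^2f(u)u=0$. At a unit vector $u$, the Hessian of the norm is $I-uu^\top$. By compactness, a fixed multiple of it dominates $\pm\nabla^2f(u)$. This gives convexity along lines missing the origin, and continuity gives it along all lines. ∎

### C.2 Proof of Lemma 5

For $q>1/2$, take $A(\theta,y)=|y-\theta|$ and apply Lemma 12.

For general $q$, set $m=\lceil5/q\rceil$ and $\epsilon=1/(16m)$. Apply (A1) to slabs under the standard Gaussian measure. This gives $O(n)$ vectors $g$ such that, for every $x\neq0$:

- the fraction with $|\langle g,x\rangle|\le\epsilon|x|$ is at most $2\epsilon$;
- the fraction with $|\langle g,x\rangle|>2|x|$ is at most $1/10$.

For each $g$, introduce separate variables $\theta_1,\dots,\theta_m\in\mathbb R^n$ and $b\in\mathbb R^m$ with $\sum_jb_j=0$. Define

$$A_g=\max_{1\le j\le m}\Big[\big(j-\tfrac{m+1}2\big)\langle g,y\rangle-b_j+\tfrac\epsilon4|y-\theta_j|\Big],\qquad A=\sum_gA_g .$$

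Let $\Theta$ consist of all the $\theta_j$'s. Since a maximum is at least the average, $A_g\ge\frac{\epsilon}{4m}\sum_j|y-\theta_j|$. At $y=0$, the equality $A_g=0$ forces all $\theta_j=0$, and then $b=0$. This proves the first and third assertions.

**Choosing a direction.** Let $\eta(B(z,\rho))\ge q$. For each $g$, put

$$E=\{y\in B(z,\rho):|\langle g,y-z\rangle|\le2\rho\},\qquad F=\{y\ne z:|\langle g,y-z\rangle|\le\epsilon|y-z|\}.$$

By Markov's inequality, at most a fraction $1/5$ of the vectors have $\eta(E)<\eta(B(z,\rho))/2$, and at most a fraction $1/2$ have $\eta(F)>4\epsilon$. Fix $g$ with

$$\eta(E)\ge q/2,\qquad\eta(F)\le1/(4m).$$

**The cells.** Apply (A3) and the subgradient rule for a maximum to this block of a $\gamma_1$-stationary point. We obtain a decomposition $\eta=\sum_j\pi_j$ with three properties:

- $\pi_j$ is carried by the set where index $j$ attains the maximum in $A_g$;
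- its mass is within $\gamma_1$ of $1/m$, by stationarity in $b$;
- $\theta_j$ is $(4\gamma_1/\epsilon)$-stationary for the geometric median objective of $\pi_j$.

Take $\gamma_1=\epsilon/(40m)$. Each $\pi_j$ then has mass in $[0.9/m,1.1/m]$. Since $2.2/m<q/2$, at least three indices $j_1<j<j_2$ give positive mass to $E$. Pick $y_1,y_2\in E$ at which $j_1,j_2$ respectively attain the maximum.

Suppose that one index attains the maximum at $y$ and a larger index does so at $y'$. Adding the two comparisons gives $\langle g,y'-y\rangle\ge-\frac\epsilon2|y'-y|$. Apply this to $(y_1,y)$ and $(y,y_2)$. For $\pi_j$-almost every $y$, we get

$$|\langle g,y-z\rangle|\le3\rho+\tfrac\epsilon2|y-z|.$$

Any such $y$ outside $B(z,6\rho/\epsilon)$ lies in $F$. Thus this ball holds at least $2/3$ of the mass of $\pi_j$. Lemma 12 yields $|\theta_j-z|\le72\rho/\epsilon$, so we may take $\Lambda=72/\epsilon$. ∎

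### C.3 Proof of Lemma 6

Let $\Phi(x)=P(xx^\top)$ and $f(x,w)=\langle M,\Phi(x/N)\rangle$. Lemma 13 applies to $f$. It gives convexity and the Lipschitz property of $S_a$ for small $\varepsilon$, as well as $S_a\ge(1-a-O(\varepsilon))N$. The constants in this proof depend on $P$ and $a$, but not on $\eta$ or $\theta$.

If $w=0$, the directional derivative of the risk in direction $(1,0)$ is $G_\theta(0)-a$. Stationarity gives $G_\theta(0)\ge a-\varepsilon^2$.

If $w\ne0$, the risk is differentiable at $w$. With $x=Y-\theta$ and $h=\mathbb E[1/N]\in(0,\infty)$, stationarity gives

$$sh=a+O(\varepsilon),\qquad Mh=\varepsilon\,\mathbb E\nabla_Mf+O(\varepsilon^2).$$

For small $\varepsilon$, we conclude that $s>0$ and $|M|/s=O(\varepsilon)$. Put $N_0=\sqrt{|x|^2+s^2}$. Uniformly in $x$,

$$N/N_0=1+O(\varepsilon^2),\qquad\nabla_Mf=\Phi(x/N)+O(|M|^2/N^2)=\Phi(x/N_0)+O(\varepsilon^2).$$

Therefore

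$$G_\theta(s)=sh\,(1+O(\varepsilon^2))=a+O(\varepsilon),\qquad\frac{aM}{\varepsilon s}=\frac a{sh}\cdot\frac{Mh}\varepsilon=P\Sigma_{\theta,s}+O(\varepsilon).$$

For small $\varepsilon$, all these errors are at most $\tau$. ∎

### C.4 Proof of Lemma 7

Since $T$ has compact support, $\widetilde T_a$ vanishes outside a cone $\{s\ge c_0|M|\}$ with $c_0>0$. It is thus smooth away from the origin, and it is homogeneous.

Write $g_e(x)=\max_{v\in V}\langle v,x\rangle$, where $V$ is the compact polar of $B(e,1)$. Applying Lemma 13 coordinatewise shows that $\widetilde T_a$ is Lipschitz. It also shows that, for large $K$, the function $K|w|-\langle v,\widetilde T_a(w)\rangle/c$ is convex for all $v\in V$. Now (4) equals

$$r+\max\Big\{K|w|,\ \max_{v\in V}\Big[\frac{\langle v,y-\theta\rangle-r}c+K|w|-\frac{\langle v,\widetilde T_a(w)\rangle}c\Big]\Big\},$$

which is convex, Lipschitz and homogeneous. It is nonnegative because $r+\frac1c(t-r)_+\ge t$ for all $r$ and $t$. ∎

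## D Proof of Theorem 9

Let $(L,\varphi)$ be $\kappa$-calibrated, with dimension $d$. After passing to the affine hull, we may assume that $\mathcal C$ has nonempty interior. Choose increasing compact convex sets $\mathcal C_k$ whose union is this interior.

Each argument below uses a fixed finite set of labels. Adding constants, we may assume that $L\ge0$ on these labels and use the risk $R(u,\eta)=\sum_y\eta_yL(u,y)$.

**Lemma 14.** *Let $\eta_k\to\eta$ on a finite set, and let $0\le t_k\to0$. If $u_k$ minimizes $R(u,\eta_k)+t_k|u|^2$ over $\mathcal C_k$, then $(u_k)$ is a minimizing sequence for $\eta$.*

*Proof.* We have $\eta\le(1+o(1))\eta_k$ coordinatewise. Hence, for every fixed interior point $u$,

$$R(u_k,\eta)\le(1+o(1))\big(R(u,\eta_k)+t_k|u|^2\big)\to R(u,\eta).$$

By convexity, the infimum over the interior equals the infimum over $\mathcal C$. ∎

If $\eta$ and $\eta'$ share a minimizing sequence, calibration and compactness imply

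$$\Gamma_\kappa(\eta)\cap\Gamma_\kappa(\eta')\ne\emptyset. \tag{8}$$

### D.1 The Linear Bound

Suppose that $d<n$, and take $0<h<1/(\kappa+1)$. A finite partition of unity on $S^{n-1}$ gives distributions $\eta_x$, continuous in $x\in S^{n-1}$, on a common finite set, with $\eta_x$ supported in $B(x,h)$.

The unique minimizer of $R(u,\eta_x)+|u|^2/k$ over $\mathcal C_k$ is continuous in $x$. By (A5), it takes the same value at some pair $\pm x_k$. Pass to a subsequence with $x_k\to x$. Lemma 14 and (8) give a ball in $\Gamma_\kappa(\eta_x)\cap\Gamma_\kappa(\eta_{-x})$.

This ball has radius at most $\kappa h$ and meets both $B(x,h)$ and $B(-x,h)$. Thus $2\kappa h\ge2-2h$, a contradiction.

### D.2 The Exponential Bound

Suppose that $(\kappa/2)^n<\alpha<1/(d+1)$ for some $\alpha$. In particular, $\kappa<2$.

Let $\nu$ be uniform on $Z=h\mathbb Z^n\cap B(0,2)$. Comparing volumes shows that every ball of radius at most $\kappa$ has $\nu$-mass at most $\big(\frac{\kappa+h\sqrt n}{2-h\sqrt n}\big)^n$. Choose $h$ small enough that this is below $\alpha$. With $\omega=\min(p,c)$, define

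$$\eta=(p-\omega\alpha)\,\delta_0+\omega\nu+\nu_{\rm far}.$$

The measure $\nu_{\rm far}$ carries the remaining mass on finitely many atoms. Each has mass below $p$, and they are more than $10$ away from each other and from the origin.

A ball of radius at most $\kappa$ that meets $B(0,2)$ has mass below $p-\omega\alpha+\omega\alpha=p$. Any other such ball contains at most one far atom. Hence

$$\text{every ball in }\Gamma_\kappa(\eta)\text{ has radius greater than }\kappa. \tag{9}$$

Let $u_k$ minimize $R(\cdot,\eta)$ over $\mathcal C_k$. Since $u_k$ is interior to $\mathcal C$, there are subgradients $g^k_y\in\partial_uL(u_k,y)$ with

$$\Big\langle\sum_y\eta_yg^k_y,\ u-u_k\Big\rangle\ge0\qquad\text{for all }u\in\mathcal C_k .$$

By Carathéodory's theorem, some distribution $\nu_k$ on at most $d+1$ points of $Z$ satisfies $\sum_y\nu_{k,y}g^k_y=\sum_y\nu_yg^k_y$. Let $\eta_k'$ be obtained from $\eta$ by replacing $\nu$ with $\nu_k$. The optimality condition is unchanged, so $u_k$ also minimizes $R(\cdot,\eta'_k)$ over $\mathcal C_k$.

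Pass to a subsequence with $\eta_k'\to\eta'$. By Lemma 14, $(u_k)$ is a minimizing sequence for both $\eta$ and $\eta'$. The limit of $\nu_k$ has an atom $y\in Z$ of mass at least $1/(d+1)$. The ball $B(y/2,1)$ contains $0$ and $y$, so

$$\eta'(B(y/2,1))\ge p-\omega\alpha+\frac{\omega}{d+1}>p .$$

Therefore $r^*(\eta')\le1$, and every ball in $\Gamma_\kappa(\eta')$ has radius at most $\kappa$. This contradicts (8) and (9). We conclude that $d+1\ge(2/\kappa)^n$. ∎

## E Proof of Theorem 11

Let $f:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[1+\delta,\infty)$. For a standard Gaussian scalar $G$ and $\omega=(1+t^2)^{-1/2}$,

$$\mathbb E\big[(tG)^{2j}e^{-(tG)^2/2}\big]=(2j-1)!!\;\omega(1-\omega^2)^j .$$

These functions span the odd polynomials in $\omega$. As a function of $\omega\in[0,1]$, $f$ is continuous and vanishes at $0$. By the Weierstrass theorem, there is a function $\psi$, equal to a polynomial times $e^{-x^2/2}$, with

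$$|\mathbb E\psi(tG)-f(t)|\le\delta/8\qquad\text{for all }t\ge0 .$$

Let $V<\infty$ be the total variation of $\psi$, and choose an integer $m\ge2$ with $V/m\le\delta/12$.

By (A1), there are $g_1,\dots,g_\ell$, with $\ell=O_\delta(n)$, whose empirical measure is within $1/m$ of the standard Gaussian on all halfspaces. Integration by parts gives

$$\Big|\frac1\ell\sum_i\psi(\langle g_i,x\rangle)-f(|x|)\Big|\le\frac\delta8+\frac Vm\qquad\text{for all }x. \tag{10}$$

Use one pinball loss for the $j/m$-quantile of $\langle g_i,Y\rangle$, for each $i\le\ell$ and $0<j<m$.

Suppose that $u$ minimizes the risk for both $\eta$ and $\eta'$. In each direction $g_i$, their projected distribution functions differ by at most $1/m$. The two expectations of $\psi(\langle g_i,Y-z\rangle/r)$ therefore differ by at most $V/m$. By (10), those of $f(|Y-z|/r)$ differ by at most $\delta/4+3V/m\le\delta/2$. Thus, for all $z$ and $r>0$,

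$$\eta(B(z,r))\le\eta'(B(z,(1+\delta)r))+\delta/2, \tag{11}$$

and the same holds with $\eta$ and $\eta'$ exchanged. Taking limits extends (11) to $r=0$.

Given $u$, the link chooses any $\eta'$ for which $u$ is optimal; if there is none, its value is arbitrary. It takes a smallest ball $B(z',r')$ of $\eta'$-mass at least $p+\delta/2$ and returns $B(z',(1+\delta)r')$. By the exchanged form of (11), this ball has $\eta$-mass at least $p$. If $\eta(B(z,r))\ge p+\delta$, then (11) gives $r'\le(1+\delta)r$, so the returned radius is at most $(1+\delta)^2r$. ∎
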